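# A LOGARITHMIC THRESHOLD FOR VANISHING SCALINGS IN ITERATIVE METHODS FOR SYMMETRIC LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian's general iterative algorithm for the symmetric linear complementarity problem $Mx+q\ge0$, $x\ge0$, $x^T(Mx+q)=0$ scales step $i$ by a diagonal matrix $E^i$. Its accumulation points solve the problem when $E^i\ge\alpha I$ for a fixed $\alpha>0$. We determine how far this bound can be lowered when the other hypotheses of the algorithm are kept.

For $0<\alpha_i\le1$, the bound $E^i\ge\alpha_iI$ guarantees the same conclusion for all symmetric $M$ and all $q$ if and only if $(\alpha_0+\dots+\alpha_i)/\log i\to\infty$. Otherwise the conclusion can fail for a $5\times5$ matrix with positive elements, in the Jacobi, SOR and symmetric SOR forms of the algorithm. The same threshold, with $1/m_k$ in place of $\alpha_i$, governs the projected Gauss-Seidel method when round $k$ may take $m_k$ steps to visit every variable and $\{m_k\}$ is nondecreasing.

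We also show that, with no lower bound on $E^i$, the length of the path is controlled by the decrease of the associated quadratic, for every $q$, exactly when $M$ is column competent.

## 1. INTRODUCTION

Let $M$ be a real symmetric $n\times n$ matrix and let $q\in R^n$. The linear complementarity problem asks for an $x$ with

$$Mx+q\ge0,\qquad x\ge0,\qquad x^T(Mx+q)=0. \tag{1}$$

Its solutions are the stationary points on the nonnegative orthant of

$$f(x)=\tfrac12x^TMx+q^Tx. \tag{2}$$

Mangasarian [9] gave a single algorithm for (1) that contains the projected Jacobi method, the projected successive overrelaxation (SOR) method studied by Cryer [3], and a projected symmetric SOR method. Its diagonal scaling $E^i$ may change at every iteration, subject to boundedness, a descent condition and a lower bound $\alpha I$ with $\alpha>0$. He proved that every accumulation point solves (1). He also proved that the iterates are bounded if $M$ has positive elements, or if $M$ is copositive plus and $Mx+q>0$ for some $x$. Our subject is how much of the lower bound on $E^i$ is needed.

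Luo and Tseng [6,7] later proved convergence of the whole sequence for regular splittings, first for solvable positive semidefinite problems and then whenever $f$ is bounded below on the orthant. Their general theory [8] keeps the step sizes away from zero. Frankel, Garrigos and Peypouquet [4] treat nonconvex functions with step sizes that vanish and have a divergent sum. However, they require the largest eigenvalue of each metric to be at most a fixed multiple of the smallest eigenvalue of the next. Independently chosen diagonal elements need not satisfy this.

Zero elements of $E^i$ correspond to variables that are skipped. For convex problems, Tseng and Bertsekas [12] allowed the $k$th round through the variables to take $m_k$ steps, with $\sum1/m_k=\infty$. This is known as a quasi-cyclic order. For indefinite $M$, projected Gauss-Seidel also occurs as the best-response process of a network game, and the convergence theorem in [2, Proposition 4.2] assumes rounds of bounded length. Powell [11] showed that coordinate minimization can approach a polygon of nonstationary points. His functions are not quadratic, and by [9] such behavior is impossible for cyclic Gauss-Seidel on a quadratic with positive diagonal.

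We show that the exact requirement on a bound $E^i\ge\alpha_iI$, $0<\alpha_i\le1$, is

$$\lim_{i\to\infty}\frac{\alpha_0+\dots+\alpha_i}{\log i}=\infty. \tag{3}$$

Under (3), either $f(x^i)\to-\infty$ or the iterates converge to a solution (Theorem 1). Our main result, Theorem 3, gives two counterexamples for *every* sequence that violates (3). In the first, $M$ is $5\times5$ with positive elements and an accumulation point fails to solve (1). In the second, $M$ is $7\times7$ and copositive plus, (1) is solvable and $f$ is bounded below on the orthant, yet the iterates tend to infinity. Thus $\alpha_i\sim(\log\log i)/i$ is enough for all problems, while $\alpha_i\sim C/i$ is not, however large $C$ may be.

Theorem 4 gives the matching counterexample for exact coordinate minimization with nondecreasing bounds $m_k$ on the rounds. In particular, a quasi-cyclic order can fail on a quadratic whose matrix has positive elements. The construction uses Powell's idea of moving far along a coordinate whose partial derivative is almost zero.

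Theorem 2 identifies the symmetric matrices for which, with no lower bound on $E^i$, the decrease of $f$ controls the length of the path. They are the *column competent* matrices of Xu [13], defined by

$$z_j(Mz)_j=0\ \text{ for all } j\quad\Longrightarrow\quad Mz=0. \tag{4}$$

This class contains the positive semidefinite matrices and the matrices with nonzero principal minors. The semidefinite case is close to known results on products of projections in arbitrary order, namely the boundedness theorem of Meshulam [10] and the finite length theorem of Güntürk and Thao [5]. Theorem 2 also covers indefinite matrices and general splittings, and it has a converse.

Our notation is as follows. For $J\subset\{1,\dots,n\}$, $J'$ is the complement, and $x_J$ and $M_{JJ'}$ denote a subvector and a submatrix. The vector of ones is $e$, the $j$th unit vector is $e_j$, and $x_+$ has elements $\max\{0,x_j\}$. An unmarked norm is Euclidean. The strictly lower and upper triangular parts of $M$ are $L$ and $U$. A symmetric $M$ is copositive plus if $z^TMz\ge0$ for $z\ge0$, with equality only when $Mz=0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

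## 2. THE GENERAL ALGORITHM WITH VANISHING SCALING

The following is Algorithm 1 of [9] with the lower bound on $E^i$ removed. Throughout, $M$ is symmetric.

**Algorithm 1** Starting from $x^0\ge0$, let

$$x^{i+1}=\lambda\big(x^i-\omega E^i(Mx^i+q+K^i(x^{i+1}-x^i))\big)_++(1-\lambda)x^i. \tag{5}$$

Here $0<\lambda\le1$, $\omega>0$, the matrix sequences $\{E^i\}$ and $\{K^i\}$ are bounded, and each $E^i$ is a nonnegative diagonal. With $h^i_j=\lambda\omega E^i_{jj}$, we require for some $\gamma>0$ and all $i$ that

$$\sum_{j:\,h^i_j>0}\frac{z_j^2}{h^i_j}+z^T\Big(K^i-\frac M2\Big)z\ge\gamma\|z\|^2 \tag{6}$$

for every $z$ that vanishes where $h^i$ does. A sequence satisfying these conditions is called a *run*.

**Remark 1** Put $\Delta^i=x^{i+1}-x^i$, $w^i=Mx^i+q$ and $g^i=w^i+K^i\Delta^i$. Then $x^i\ge0$, and (5) reads

$$\Delta^i_j=-\min\{\lambda x^i_j,\;h^i_jg^i_j\}. \tag{7}$$

In particular $\Delta^i_jg^i_j\le0$ and $|\Delta^i_j|\le h^i_j|g^i_j|$.

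The first theorem treats small scalings and long rounds together.

**Theorem 1** Let the iterations of a run be divided into consecutive rounds $k=1,2,\dots$. Suppose that round $k$ has at most $m_k$ iterations and that, for each $j$, one of them has $E^i_{jj}\ge\alpha_k$, where $0<\alpha_k\le1$. Put $\tau_k=\min\{\alpha_k,1/m_k\}$ and $T_k=\tau_1+\dots+\tau_k$. If

$$T_k/\log(k+m_k)\to\infty, \tag{8}$$

then either $f(x^i)\to-\infty$, or $\sum\|\Delta^i\|<\infty$ and $x^i$ converges to a solution of (1). In either case every accumulation point solves (1). In particular, this holds if $E^i\ge\alpha_iI$ and (3) is satisfied.

We need two lemmas. The first is the descent inequality of [9], refined so as to apply to subsets of the variables. Define

$$d^i_J=\sum_{j\in J}|w^i_j||\Delta^i_j|+\|\Delta^i_J\|^2,\qquad F^i_J=-(w^i_J)^T\Delta^i_J-\tfrac12(\Delta^i_J)^TM_{JJ}\Delta^i_J .$$

For $J=\{1,\dots,n\}$ we have $F^i_J=f(x^i)-f(x^{i+1})$.

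**Lemma 1** With constants depending only on $M$, $\gamma$ and $\sup\|K^i\|$,

$$c\,d^i_J-C\|\Delta^i_{J'}\|^2\le F^i_J\le C\,d^i_J .$$

In particular, $f$ is nonincreasing along a run.

**Proof** The upper bound is immediate. Dropping the index $i$, we have

$$F_J=\sum_{j\in J}|g_j||\Delta_j|+\Delta_J^T(K-M/2)_{JJ}\Delta_J+\Delta_J^TK_{JJ'}\Delta_{J'}.$$

Remark 1 and (6) give $F_J\ge\frac\gamma2\|\Delta_J\|^2-C\|\Delta_{J'}\|^2$. Since $g-w=K\Delta$, the same identity also gives

$$F_J\ge\sum_{j\in J}|w_j||\Delta_j|-C\|\Delta_J\|^2-C\|\Delta_{J'}\|^2.$$

Add a small multiple of the second inequality to the first. □

The second lemma is a variant of the error bound of Luo and Tseng [7]. For $x\ge0$ and $w=Mx+q$, let

$$\Theta(x)=\sum_jw_j\min\{x_j,w_j\}.$$

Term $j$ lies between $\min\{x_j,w_j\}^2$ and $w_j^2$. Hence $\Theta$ vanishes exactly at the solutions of (1).

**Lemma 2** There are a finite set $V\subset R$ and constants $\delta,C>0$ such that $x\ge0$ and $\Theta(x)\le\delta$ imply $\operatorname{dist}(f(x),V)\le C\,\Theta(x)$.

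**Proof** For each $J$ consider the linear system $z_{J'}=0$, $(Mz+q)_J=0$. The function $f$ is constant on its solution set, because

$$f(z)-f(\hat z)=\tfrac12(z-\hat z)^T\big((Mz+q)+(M\hat z+q)\big).$$

Let $V$ consist of these constants.

Given $x$, take $J=\{j\mid w_j\le x_j\}$. The residual of $x$ in the corresponding system has norm at most $\Theta(x)^{1/2}$. If $\delta$ is small, that system is therefore solvable, and it has a solution $z$ with $\|x-z\|\le C\,\Theta(x)^{1/2}$. Each of the three terms in

$$f(x)-f(z)=x_{J'}^Tw_{J'}+(x-z)_J^Tw_J-\tfrac12(x-z)^TM(x-z)$$

is then at most $C\,\Theta(x)$ in absolute value. □

**Proof of Theorem 1** Assume that $f(x^i)$ decreases to a finite limit $f^*$. Let $z^k$ be the first point of round $k$, $\ell_k$ the sum of its step lengths, and $D_k=f(z^k)-f(z^{k+1})$. Lemma 1 gives $\ell_k^2\le Cm_kD_k$. We claim that

$$D_k\ge c\,\tau_k\,\Theta(z^k). \tag{9}$$

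Fix $j$ and put $\xi=z^k_j$, $v=(Mz^k+q)_j$. Throughout the round, $w^i_j$ and $g^i_j$ are within $C_0\ell_k$ of $v$, for a constant $C_0$. If $|v|\le2C_0\ell_k$, then term $j$ of $\Theta(z^k)$ is at most $v^2\le Cm_kD_k$.

Otherwise $w^i_j$ and $g^i_j$ have the sign of $v$ and modulus at least $|v|/2$. Consider an iteration with $E^i_{jj}\ge\alpha_k$. Either $x_j$ has already moved by $\xi/2$, or $x^i_j\ge\xi/2$ and (7) gives $|\Delta^i_j|\ge c\,\alpha_k|\min\{\xi,v\}|$. In both cases $x_j$ moves by at least $c\,\alpha_k|\min\{\xi,v\}|$ during the round. Lemma 1 yields $D_k\ge c\,\alpha_k\,v\min\{\xi,v\}$. This proves (9).

Put $\varepsilon_k=f(z^k)-f^*$. Since $V$ is finite, $\operatorname{dist}(f(z^k),V)\ge\varepsilon_k$ for large $k$, whether or not $f^*\in V$. Lemma 2 then gives $\Theta(z^k)\ge c\,\varepsilon_k$ for large $k$. By (9), $\varepsilon_{k+1}\le(1-c\tau_k)\varepsilon_k$. Hence $\varepsilon_k\le C\exp(-cT_k)$, and by (8)

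$$\ell_k\le C\sqrt{m_k}\,\exp(-cT_k/2)\le Ck^{-2}.$$

So the run has finite length. Finally, (9) gives $\sum\tau_k\Theta(z^k)<\infty$, while $\sum\tau_k=\infty$. Therefore $\Theta$ vanishes at the limit. □

**Remark 2** Inequality (9) does not use (8). So if merely $\sum\tau_k=\infty$, every bounded run has at least one accumulation point that solves (1).

We next ask for which matrices the lower bound can be dispensed with.

**Theorem 2** The following are equivalent for a symmetric matrix $M$.

(a) $M$ is column competent.

(b) For every $q$, every $\gamma>0$ and every bound on $\sup\|K^i\|$, there is a $C$ such that all corresponding runs satisfy, for all $N$,

$$\sum_{i<N}\|\Delta^i\|\le C\Big(f(x^0)-f(x^N)+\sqrt{f(x^0)-f(x^N)}\Big). \tag{10}$$

**Proof** (a)⇒(b). For an interval of iterations $s\le i<t$, let

$$\ell=\sum\|\Delta^i\|_1,\qquad p_J=\sum\|\Delta^i_{J'}\|_1,\qquad D_J=\sum d^i_J.$$

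We prove by induction on $|J|$ that on every interval

$$\ell\le C\big(p_J+D_J+\sqrt{D_J}\big). \tag{11}$$

This is trivial for empty $J$, and for $J=\{1,\dots,n\}$ it gives (10) by Lemma 1. Fix a nonempty $J$ and write $p=p_J$, $D=D_J$.

*Short intervals.* Let $\mu\ge1$ bound all $|M_{jk}|$, and put $r=\|w^s_J\|_\infty$. Call the interval *short* if its length without the last step is at most $r/(2\mu)$. Call it *full* if it is short and $\ell>r/(2\mu)$.

On a short interval choose $j\in J$ with $|w^s_j|=r$. Then $|w^i_j|\ge r/2$ for $s\le i<t$. The movement $\ell'$ of $x_j$ before the last step satisfies $\ell'\le r/2$ and $r\ell'/2\le D$, so $\ell'\le\sqrt D$. The last step also moves $x_j$ by at most $\sqrt D$. The induction hypothesis for $J\setminus\{j\}$ therefore gives

$$\ell\le C_1\big(p+D+\sqrt D\big)\quad\text{on every short interval.} \tag{12}$$

Any interval splits, from left to right, into full intervals followed by at most one short interval. It remains to prove (11) for a union of consecutive full intervals.

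*Light and heavy intervals.* Let $\Lambda\ge2C_1$ be a constant to be chosen. Call a full interval *light* if $\ell\le\Lambda(p+D)$, and *heavy* otherwise. The light intervals together obey the bound (11). On a heavy interval, (12) gives

$$\ell^2\le4C_1^2D,\qquad p<\ell/\Lambda,\qquad r<2\mu\ell<8\mu C_1^2/\Lambda. \tag{13}$$

If $(Mx+q)_J=0$ has no solution in $R^n$, then $r$ is bounded away from zero. For large $\Lambda$ there are then no heavy intervals, and we are done.

*A potential for the heavy intervals.* Suppose that $(Mx+q)_J=0$ is solvable. By (4), every null vector of $M_{JJ}$ is a null vector of $M_{J'J}$. So the range of $M_{JJ}$ contains that of $M_{JJ'}$, and it contains every $w^i_J$. Using the pseudoinverse, define

$$\phi^i=\tfrac12(w^i_J)^TM_{JJ}^\dagger w^i_J,\qquad \psi^i=\operatorname{sgn}(\phi^i)\,|\phi^i|^{1/2}.$$

On a full interval $\|w^i_J\|_\infty\le3\mu\ell$ for $s\le i\le t$, and so $|\psi^s|,|\psi^t|\le C\ell$. Applying $\Delta^i_J$ alone lowers $\phi$ by exactly $F^i_J$. Applying $\Delta^i_{J'}$ afterwards changes $\phi$ by at most $C\ell\|\Delta^i_{J'}\|_1$. Lemma 1 and $p\le\ell$ now give

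$$cD-C\ell p\le\phi^s-\phi^t\le C(D+\ell p), \tag{14}$$

with constants independent of $\Lambda$.

For large $\Lambda$, (13) and (14) show that $\phi^s-\phi^t\ge c\ell^2$ on a heavy interval. Hence $\psi^s-\psi^t\ge c\ell$ there. On a light interval $\psi^s-\psi^t\ge-C\ell$.

Now let $s,t,\ell,p,D$ refer to the whole union. Summation gives

$$\ell\le C(p+D)+C(\psi^s-\psi^t)_+ .$$

For $a\ge b$ we have $(a-b)^2\le2(a|a|-b|b|)$. Summing the upper bounds in (14) therefore gives $(\psi^s-\psi^t)_+\le C\sqrt{D+\ell p}$. Thus $\ell\le C(p+D+\sqrt D+\sqrt{\ell p})$, which implies (11).

(b)⇒(a). Let $z$ violate (4), and let $J$ be its support. Then $M_{JJ}z_J=0$, and $(Mz)_l\ne0$ for some $l\notin J$. Hence the column $M_{Jl}$ equals $M_{JJ}u+v$, where $M_{JJ}v=0$ and $v\neq0$. Extend $u$ and $v$ by zeros. Take

$$q=-2Me,\qquad x^0=2e+\varepsilon(e_l-u),\qquad \lambda=\omega=1,\qquad K^i=0.$$

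Let $E^i_{jj}$ be a constant $h$ on $J$ and zero elsewhere, with $h$ small enough for (6).

As long as the iterates are positive, $w^i_J=\varepsilon v_J$ and $\Delta^i=-h\varepsilon v$. For small $\varepsilon$ this lasts for at least $\lceil1/(h\varepsilon\|v\|)\rceil$ steps. These steps have total length at least 1 and lower $f$ by $O(\varepsilon)$. So (10) fails as $\varepsilon\to0$. □

**Corollary 1** Let $M$ be symmetric and column competent, and let $\sum_iE^i_{jj}=\infty$ for each $j$. Then every run on which $f$ is bounded below has finite length and converges to a solution of (1).

**Proof** By (10) the run has finite length and a limit $\bar x$, and $g^i\to M\bar x+q$. If $\min\{\bar x_j,(M\bar x+q)_j\}\ne0$, then (7) gives $|\Delta^i_j|\ge cE^i_{jj}$ for large $i$. This contradicts finite length. □

## 3. COUNTEREXAMPLES FOR SPECIFIC ALGORITHMS

All our examples come from one family. For $x\in R^5$ write $x=10e+(y,s)$ with $y=(a_1,a_2,b_1,b_2)$. For $0<\theta<1$ let

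$$Q(y)=a_1b_1+a_2b_2-\theta(a_1b_2+a_2b_1),\qquad \sigma=s+a_1+a_2+b_1+b_2 .$$

The Hessian of $Q+\sigma^2$ is

$$M_\theta=\begin{pmatrix}2&2&3&2-\theta&2\\2&2&2-\theta&3&2\\3&2-\theta&2&2&2\\2-\theta&3&2&2&2\\2&2&2&2&2\end{pmatrix}.$$

For $M=M_\theta$ and $q=-10Me$ we have $f=f(10e)+Q+\sigma^2$. The matrix has positive elements, and it is nonsingular because $Q$ is nondegenerate. So $10e$ is the only solution of (1) in the open orthant.

We denote the partial derivatives of $Q$ with respect to $a_1,a_2,b_1,b_2$ by

$$A_1=b_1-\theta b_2,\quad A_2=b_2-\theta b_1,\quad B_1=a_1-\theta a_2,\quad B_2=a_2-\theta a_1 .$$

Each is independent of its own variable. The runs below wait near the saddle point $10e$ and from time to time make an excursion of unit size. The matrix is chosen so that the gap $f-f(10e)$ decays more slowly during the wait than does the cost of an excursion.

The choices $K^i=0$, $K^i=L$, and $K^i=L,U$ alternately give the Jacobi, SOR and symmetric SOR forms of Algorithm 1. Part (a) of the next theorem covers all three.

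**Theorem 3** Let $0<\alpha_i\le1$ violate (3), and fix $0<\lambda\le1$ and $\omega>0$.

(a) Let $M=\kappa M_{1/2}$ with $\kappa>0$ sufficiently small, and let $q=-10Me$. For any prescribed choice of $K^i\in\{0,L,U\}$, there is a bounded run with $E^i\ge\alpha_iI$ that has an accumulation point not solving (1).

(b) There are a symmetric copositive plus $7\times7$ matrix $M$ and a $q$ such that (1) is solvable and $f$ is bounded below on the orthant, but some run with $K^i=0$ and $E^i\ge\alpha_iI$ satisfies $\|x^i\|\to\infty$.

**Proof** (a) Multiplying $M,q,K^i$ by $\kappa$ has the same effect on (5) as multiplying $E^i$ by $\kappa$. We may therefore work with $M_{1/2}$ and require $h^i_j\ge\beta_i$, where $\beta_i=\kappa\lambda\omega\alpha_i$. Choose $\kappa$ so that all $\beta_i\le1/200$ and

$$\sum_{i<N}\beta_i\le\frac{\log N}{100}\quad\text{for infinitely many }N. \tag{15}$$

We take $h^i_j=1/2$ for the variable $s$, and $h^i_j\in[\beta_i,1/20]$ for the components of $y$. Then (6) holds with $\gamma=1/2$. For $K^i=L$ or $U$ this follows from $z^T(K^i-M/2)z=-\|z\|^2$. For $K^i=0$ it follows from

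$$Q(y)+\sigma^2\le13\|y\|^2+\tfrac32s^2. \tag{16}$$

We construct steps $\Delta^i_j=-h^i_jg^i_j$ and check at the end that the projection is inactive.

Start with $\sigma^0=0$. Let $\zeta_i=\|y^{i+1}-y^i\|_\infty$ and $\zeta_{-1}=0$. The update of $s$ gives $\sigma^{i+1}=0$ if $K^i=L$. Otherwise it changes $s$ by $-\sigma^i$, and $\sigma^{i+1}=e^T(y^{i+1}-y^i)$. Thus $|\sigma^{i+1}|\le4\zeta_i$, and for each component $j$ of $y$

$$|g^i_j-\partial_jQ(y^i)|\le10(\zeta_{i-1}+\zeta_i). \tag{17}$$

Since $K^i$ is strictly triangular, the components are computed one at a time. In (17), $\zeta_i$ may be replaced by the largest modulus of a component of $y^{i+1}-y^i$ computed before component $j$.

*Waiting.* Say that the run is *at rest at level* $\varepsilon>0$ if $y^i=\varepsilon e$ and $\zeta_{i-1}\le\varepsilon/80$. For any $\tau\in[\beta_i,1/100]$, one step brings it to rest at level $(1-\tau)\varepsilon$. Indeed, for that step (17) gives $g^i_j\in[\varepsilon/4,\varepsilon]$, so the required $h^i_j$ lies in $[\tau,4\tau]$.

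*The path of an excursion.* Suppose $y=(u,u,v,v)$ with $u\ge v>0$. The following five edges lead to $(3u/2,3u/2,v/9,v/9)$. Each moves one variable against its partial derivative.

| variable | from | to | partial derivative |
|---|---|---|---|
| $b_1$ | $v$ | $v/3$ | $u/2$ |
| $a_1$ | $u$ | $3u/2$ | $-v/6$ |
| $b_2$ | $v$ | $v/9$ | $u/4$ |
| $a_2$ | $u$ | $3u/2$ | $-v/18$ |
| $b_1$ | $v/3$ | $v/9$ | $3u/4$ |

For $k\ge1$ put $\varepsilon=(2/3)^k$, $\nu=(2/27)^k$ and $\rho=\nu/1000$. Starting from $\varepsilon e$, repeat these edges $k$ times to reach $(1,1,\nu,\nu)$. Then lower first $a_1$ and then $a_2$ to $\nu$.

The resulting path lies in $[\nu,1]^4$ and has length at most 6. Each edge has length at least $\nu$, and $Q$ decreases along it with slope at least $\nu/2$. Cut the edges into pieces with lengths in $[\rho/2,\rho]$. The number of pieces is $T\le12/\rho$.

*Following the path.* Suppose that $y^i=\varepsilon e$, that $\zeta_{i-1}\le\rho$, and that the $\beta$'s of the next $T$ iterations sum to at most $\rho/4$. In each of these iterations, move the variable of the current piece by exactly the displacement of that piece. Give the other three components of $y$ the value $h^i_j=\beta_i$.

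We check, by induction over the component updates, that each component of $y$ moves by at most $\rho$ per step and stays within $\rho$ of its value on the path. Under this hypothesis (17) gives $|g^i_j|\le2$. The steps taken with $h^i_j=\beta_i$ therefore move a component by at most $\rho/2$ in total, which sustains the induction.

For the variable of the current piece, $g^i_j$ is within $22\rho$ of the partial derivative on the path. So it has the correct sign, and $\nu/4\le|g^i_j|\le2$. The required $h^i_j$ lies in $[\rho/4,4\rho/\nu]\subset[\beta_i,1/20]$.

At the end, $y$ is within $\rho$ of $\nu e$ in every component. Take one more step, to $0.99\nu e$. It lowers each component by an amount in $[0.009\nu,0.011\nu]$, and (17) gives $g^i_j\in[\nu/4,\nu]$. Thus $h^i_j\in[0.009,0.044]$ is admissible, and the run is at rest at level $0.99\nu$.

*Scheduling.* Suppose the run is at rest at some level $\varepsilon_0$ at iteration $i_0$. Take a large $N$ satisfying (15), and let $k=\lfloor(\log N)/10\rfloor$. Then

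$$N^{-0.27}\le\nu\le\varepsilon\le\tfrac32N^{-0.04},\qquad T\le12000\,N^{0.27}.$$

The range $N/2\le i<N$ contains at least $cN^{0.73}$ disjoint blocks of $T+1$ consecutive iterations. On one of them the $\beta$'s sum to at most $CN^{-0.73}\log N$, which is below $\rho/4$ for large $N$. Let this block begin at $i_1$.

Wait during $i_0\le i<i_1$. By the choice of the numbers $\tau$, the level can be multiplied by any factor between $0.99^{\,i_1-i_0}$ and $\prod_{i_0\le i<i_1}(1-\beta_i)$. The first is exponentially small in $N$, and the second is at least $N^{-0.02}$ by (15). For large $N$ we can therefore reach the level $\varepsilon/(1-\beta_{i_1})$ exactly. One further waiting step with $\tau=\beta_{i_1}$ gives $y=\varepsilon e$ and $\zeta_{i_1}\le\rho$. The excursion can now be made, and it ends at rest at a positive level.

Start at rest at level $\lambda$ and repeat this procedure forever. All $\zeta_i\le\lambda/80$ and $\|y^i\|_\infty\le1.001$. Hence $5e\le x^i\le15e$ and $\|\Delta^i\|_\infty\le\lambda/10$. The argument $x^i+\Delta^i/\lambda$ of the projection in (5) is therefore positive, and we have a run.

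Since $a_1\ge0.99$ infinitely often, the run has a positive accumulation point other than $10e$. This point does not solve (1).

(b) Write $x=10e+(y,s,t,t')$ and $\sigma'=t-t'+a_1$. Let $M$ be $\kappa$ times the Hessian of $Q+\sigma^2+\sigma'^2$, with $\theta=1/2$, and let $q=-10Me$. Then $10e$ solves (1). The function $f$ is bounded below on the orthant because the function in (a) is. If $z\ge0$ and $z^TMz=0$, then the first five components of $z$ vanish and the last two are equal, so $Mz=0$. Thus $M$ is copositive plus.

Rescale as before, and start with $t=0$ and $\sigma'=0$. For $(t,t')$ use the values $(h,h')=(1/8,3/8)$ when $\sigma'\ge0$, and $(3/8,1/8)$ otherwise. Condition (6) follows from (16) and

$$\sigma'^2\le\tfrac32(t-t')^2+3a_1^2\le\tfrac34\big(t^2/h+t'^2/h'\big)+3a_1^2 .$$

Each step changes $t-t'$ by $-\sigma'$ and increases $t+t'$ by $|\sigma'|/2$. Hence the value of $\sigma'$ after step $i$ is $a_1^{i+1}-a_1^i$. With $K^i=0$, the left side of (17) is at most $2|\sigma|+2|\sigma'|\le10\zeta_{i-1}$. So the construction in (a) applies unchanged.

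The projection stays inactive, since $|t-t'|\le2$ and $t+t'\ge0$. The total variation of $a_1$ is infinite, and so $t+t'\to\infty$. □

**Remark 3** The boundedness proof in [9] for copositive plus matrices with $Mx+q>0$ for some $x$ uses only $x^i\ge0$ and $f(x^i)\le f(x^0)$. It therefore applies to every run. By Theorems 1 and 3(b), this qualification can be replaced in general by boundedness of $f$ from below exactly when (3) holds.

Our last algorithm uses no small relaxation factors. Only the order of the variables is free.

**Algorithm 2** (Projected Gauss-Seidel in free order) Let $M$ have a positive diagonal and let $x^0\ge0$. At each step choose an index $j$ and replace $x_j$ by $(x_j-(Mx+q)_j/M_{jj})_+$. The steps are grouped into consecutive rounds, each of which uses every index.

This is Algorithm 1 with $\lambda=\omega=1$, $K^i=0$ and $E^i=e_je_j^T/M_{jj}$.

**Theorem 4** Let $\{m_k\}$ be a nondecreasing sequence of positive integers, and let $S_k=\sum_{l\le k}1/m_l$. Consider runs of Algorithm 2 whose $k$th round has at most $m_k$ steps for all large $k$.

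(a) If $S_k/\log k\to\infty$, every such run either converges to a solution of (1) or has $f(x^i)\to-\infty$.

(b) Otherwise, for some $\theta$, the problem with $M=M_\theta$ and $q=-10Me$ has such a run that is bounded and has an accumulation point not solving (1).

(c) If $\{S_k\}$ is bounded, the run in (b) can be chosen so that none of its accumulation points solves (1).

**Proof** (a) Monotonicity gives $S_k+1\ge S_{k+m_k}$. Hence (8) holds, with constant $\alpha_k$, and Theorem 1 applies.

(b) Choose $G\ge1$ with $S_k\le G\log k$ for infinitely many $k$. Then $m_k\to\infty$. Choose $\theta$ so that $d=1-\theta^2\le1/(7040G)$. Define

$$\delta_1=10^{-3},\qquad\delta_k=\max\big\{\tfrac34\delta_{k-1},\ \min\{\delta_1,20/m_k\}\big\}.$$

This sequence is nonincreasing, $\delta_k\ge20/m_k$ for large $k$, and

$$\delta_1+\dots+\delta_k\le1+80S_k. \tag{18}$$

When $\sigma=0$, a step in a component of $y$ followed by a step in $s$ subtracts from that component half the corresponding partial derivative of $Q$, and restores $\sigma=0$. Call this pair of steps a *move*. Round $k$ will consist of two *stages* of moves, each with parameter $\delta=\delta_k$.

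*A stage.* At the start of a stage of type 1, let $u=a_2>0$ and $v=b_2>0$, and put

$$P=uv,\qquad R=\max\{u/v,v/u\},\qquad\eta=d\delta\max\{u,v\}.$$

We assume

$$A_1,B_1\in[2\eta/3,6\eta],\qquad\delta R\le1/20. \tag{19}$$

Thus $du$ and $dv$ are at least $20\eta$. Type 2 is defined by exchanging the subscripts 1 and 2. A stage of type 1 that *enlarges $u$* has three parts.

1. Move $b_1$ until $A_1\le-\eta$. Each move lowers $A_1$ by $B_1/2\in[\eta/3,3\eta]$. After at most 21 moves, $A_1\in[-4\eta,-\eta]$.
2. Move $a_1$ until $B_2\le4\eta$. Initially $B_2=du-\theta B_1\in(4\eta,du)$, and each move lowers it by an amount in $[\theta\eta/2,2\eta]$. This takes at most $2/(\theta\delta)$ moves.
3. Move $b_2$ until $A_2\le4\eta$. Initially $A_2=dv-\theta A_1\in(4\eta,dv+4\eta]$, and each move lowers it by $B_2/2\in[\eta,2\eta]$. This takes at most $1+1/\delta$ moves.

At the end $A_2,B_2\in[2\eta,4\eta]$. The next stage has type 2, with

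$$u'=a_1=(u-B_2)/\theta,\qquad v'=b_1\in[\theta v-4\eta,\ \theta v].$$

Both $\theta u'/u$ and $v'/(\theta v)$ lie in $[1-5d\delta R,1]\subset[1-d/4,1]$. Consequently

$$1+\tfrac34d\le\frac{u'/v'}{u/v}\le1.14,\qquad0\le\log\frac P{P'}\le11\,d\,\delta R. \tag{20}$$

Also $\max\{u,v\}$ changes by a factor in $[0.92,1.06]$, and $\delta$ by a factor in $[3/4,1]$. So the first condition in (19) holds for the next stage.

Exchanging the letters $a$ and $b$ gives a stage that *enlarges $v$*. A stage of type $j$ always moves $a_j$ and $b_j$, so two consecutive stages use all five variables. A stage has at most $5/\delta$ moves. Round $k$ therefore has at most $20/\delta_k$ steps, which is at most $m_k$ for large $k$.

*Waiting.* Start with $\sigma=0$, $u=v=1/10$ and $A_1=B_1=\eta$. To wait, enlarge the smaller of $u$ and $v$. By (20) this preserves $R\le2$, and hence (19). It lowers $\log P$ by at most $44d\delta_k$ in round $k$.

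*An excursion.* Begin an excursion whenever a waiting stage is about to start with $P=P_0$ and $\delta\le P_0/1000$. Enlarge $u$ until $u\ge1$, and then enlarge $v$ until $R\le2$.

Throughout the excursion $\max\{u,v\}\le1.06$. As long as $P\ge P_0/2$, we have $R\le3/P_0$, so (19) holds. Moreover $R\le4u/v$, and by (20) the ratio $u/v$ varies geometrically in each half of the excursion. The sum of $R$ over these stages is therefore at most

$$2\cdot4\cdot\frac3{P_0}\Big(1+\frac4{3d}\Big)\le\frac{36}{dP_0}.$$

By (20), $\log P$ falls by at most $0.396<\log2$. Hence $P\ge P_0/2$ persists, and the excursion ends after finitely many stages.

*There are infinitely many excursions.* If not, the run eventually waits forever. By (18), in round $k$ we then have $P\ge c\exp(-3520\,d\,S_k)$. For the infinitely many $k$ with $S_k\le G\log k$, this gives

$$P\ge ck^{-1/2},\qquad\delta_k\le(1+80G\log k)/k .$$

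So another excursion begins, a contradiction.

Within a stage each component of $y$ moves monotonically, and all components stay in $(0,1.1]$. Hence $5e\le x^i\le15e$, and the projection is never active. Since $u\ge1$ infinitely often, there is a positive accumulation point other than $10e$.

(c) Use waiting stages only. By (18) and (20), $P$ decreases to a positive limit. At the start of a stage of type 1,

$$Q=a_1A_1+uA_2\ge u(dv-6\eta)\ge dP/2 .$$

So $\lim f(x^i)>f(10e)$. Every accumulation point is therefore positive and different from $10e$. □

**Remark 4** The sequence $m_k=k$ is quasi-cyclic and falls under (b), while every nondecreasing sequence with $m_k=o(k)$ falls under (a). By Remark 2, the conclusion of (c) is impossible when $S_k\to\infty$, so that threshold is exact as well. By Corollary 1, a singular principal submatrix is unavoidable in Theorem 4(b) and (c).
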